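# Polynomial-time learning of dynamic Bayesian networks whose bounded-treewidth structure changes with state and time

Claude

*Autonomous unpublished manuscript*

## Abstract

In many temporal processes, the dependences inside a time-slice are rewired by the preceding state and also change over time. We describe such a process on $n$ attributes by $K$ local rules. Each rule gives one attribute its intra-slice parents, during some period, whenever at most $p$ past variables take specified values. The graph active at each observation must be acyclic, with moral treewidth at most $w$. The union of these graphs may be cyclic and have unbounded treewidth.

For fully observed data, and fixed $w$, $p$ and number of states, we give a deterministic polynomial-time forecaster. On every sequence of observations, its log loss is at most $L+\tilde O(\sqrt{KL}+K)$, where $L$ is the loss of any such model. It is given no skeleton, ordering or change points. It is improper: its forecasts can be evaluated and sampled, but it returns no network.

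It follows that $\tilde O(nK/\varepsilon^2)$ independent transitions suffice for expected excess loss $\varepsilon$. We exhibit models whose active graphs are disjoint paths on which statistical query algorithms with polynomially many queries need this sample size, up to logarithmic factors. With unlimited computation, $\tilde O(K/\varepsilon)$ transitions are enough.

## 1 INTRODUCTION

Longitudinal studies record the same attributes repeatedly, in order to learn how each state of a system gives rise to the next. A dynamic Bayesian network (DBN) describes this transition by one local distribution per attribute, conditioned on parents in the past and in the current time-slice (Friedman et al., 1998).

Parents in the past can be chosen for each attribute separately. Parents in the current slice cannot, because together they must form an acyclic graph. Monteiro et al. (2015) showed that both kinds can be optimized jointly, in polynomial time, when the intra-slice graph is a tree. Their model is the tree-augmented DBN (tDBN).

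This leaves three restrictions. An attribute has only one intra-slice parent. The periods during which the network is constant must be supplied in advance. Finally, the same tree must serve for every past state, although in gene regulation, for example, one gene may determine which regulator acts on another. We remove all three restrictions for the task of learning the transition distribution.

### 1.1 RELATED WORK

The tDBN algorithm builds on Chow and Liu (1968) and Edmonds (1967). Related conditional tree models are due to Kirshner et al. (2004) and Ziebart et al. (2007). Sousa and Carvalho (2018) allow more intra-slice parents, provided they respect an ordering obtained from the optimal tree. Score maximization is NP-hard for polytrees (Dasgupta, 1999) and for treewidth two (Korhonen and Parviainen, 2013).

Guarantees for learning a distribution concern a single graph. Narasimhan and Bilmes (2004) and Chechetka and Guestrin (2007) treat bounded treewidth under assumptions on the generating distribution. Choo et al. (2024) learn polytrees with a known skeleton. Closest to our formulation, Bhattacharyya et al. (2024) use online prediction to compete with all trees, or with all bounded in-degree acyclic orientations of a known chordal skeleton. Their method relies on weighted counting of structures.

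Graphs that depend on the values of variables appear as multinets (Geiger and Heckerman, 1996), context-specific independence (Boutilier et al., 1996) and dynamic multinets (Bilmes, 2000). In the last of these the switching variable is hidden, whereas ours are observed. Robinson and Hartemink (2010) model incremental changes over time and fit them by Monte Carlo search. We know of no earlier polynomial-time guarantee for the state-dependent class studied here, even when every active graph is a forest.

We use two existing techniques. The first is the proof sequence for an entropy inequality, from database theory (Abo Khamis et al., 2017). Im et al. (2025) obtain polynomial-size linear programs for special cases of such inequalities, and Abo Khamis et al. (2025) execute proof sequences on probability tables. The second is online learning by entropic projection (Koolen et al., 2010), with experts that may abstain (Freund et al., 1997). The idea that improper prediction can bypass an NP-hard fitting problem also underlies Hazan et al. (2012).

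### 1.2 OUR APPROACH

A rule takes part in many different active graphs, so choosing rules involves one acyclicity constraint for every observed state. We instead keep a weight for each possible rule. At each observation, the weights of the active rules are projected onto a polytope with three properties:

- it has a linear description of polynomial size;
- it contains every acyclic graph of moral treewidth at most $w$;
- each of its points, even one that is not a mixture of such graphs, yields an efficiently computable forecast whose loss is essentially at most the weighted loss of the rules.

Section 2 defines the model. Section 3 constructs the polytope and analyses the algorithm. Section 4 proves the lower bound, and Section 5 concludes.

## 2 THEORETICAL BACKGROUND

Let $V=\{1,\dots,n\}$, with $n\ge2$, index attributes with values in $[r]=\{1,\dots,r\}$, where $r\ge2$. A dataset $D$ consists of $N$ transitions $(y^s,x^s)$, listed in order of time and taken from one or several individuals. Here $x^s\in[r]^n$ is a time-slice and $y^s\in[r]^m$ is its past. A first-order Markov model has $m=n$, and a larger $m$ accommodates longer lags. Logarithms are natural, and $\lambda=\log(nmN)$. The notation $\tilde O$ hides polylogarithmic factors.

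The *moral graph* of a directed acyclic graph (DAG) is the undirected graph in which every node forms a clique with its parents. A *tree decomposition* is a tree of sets of nodes, called bags, such that every edge lies in a bag and the bags containing any given node form a non-empty subtree. A DAG has *width* at most $w$ if its moral graph has a tree decomposition with bags of size at most $w+1$. We use two standard facts: $n$ bags suffice, and every clique lies in a bag. Throughout, $w,p\ge1$.

A **rule** is a tuple $e=(v,A,c,I)$, where:

- $v\in V$ is an attribute;
- $A\subseteq V\setminus\{v\}$ is a set of at most $w$ intra-slice parents;
- $c$ is a context, assigning values to at most $p$ coordinates of the past;
- $I\subseteq\{1,\dots,N\}$ is an interval.

We call $(v,A)$ the *family* of the rule. The rule is *active* at observation $s$ if $s\in I$ and $y^s$ agrees with $c$. The number of possible rules is

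$$M\le n^{w+1}(mr+1)^pN^2. \tag{1}$$

A **dynamic multinet** $B$ is a set of $K$ rules, each with a conditional probability table $\theta_e(x_v\mid x_A)$. It has *width at most $w$ on $D$* if, at every observation, exactly one of its rules is active for each attribute, and the active families form a DAG of width at most $w$. The product of the active tables is then a distribution $P_B^s(x\mid y^s)$. The loss of $B$ and its number of parameters are

$$L(B,D)=-\sum_{s=1}^N\log P_B^s(x^s\mid y^s),\qquad |B|=\sum_{e\in B}(r-1)r^{|A_e|}.$$

Thus $-L(B,D)$ is the log-likelihood score. Tables may contain zeros. A multinet is *stationary* if all its intervals equal $\{1,\dots,N\}$.

A stationary tDBN with $p$ past parents per attribute has width one and needs at most $nr^p$ rules. A DBN of intra-slice width $w$ in which local distributions are replaced $\Delta$ times in total, parents included, needs at most $(n+\Delta)r^p$ rules.

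State dependence gives considerably more. Take any cubic bipartite graph, and let each node on one side use its own previous ternary value to select a neighbour as its parent. These $2n$ rules generate $3^{n/2}$ forests, whose union can have treewidth $\Omega(n)$.

A **forecaster** sees the earlier transitions and $y^s$, and then specifies a distribution

$$Q_s(x)=\prod_{j=1}^n q_j(x_j\mid x_1,\dots,x_{j-1}).$$

Its loss is $-\sum_s\log Q_s(x^s)$. We require each factor to be computable in polynomial time, so that $Q_s$ can be both evaluated and sampled.

## 3 PROPOSED METHOD

A network of small width can be rewritten, by local operations on its tables, until the marginal of the first attribute appears as a table. One can then condition on that attribute and continue with the second. We allow these operations to be applied in fractional amounts. Finding a successful sequence of operations then becomes a linear program.

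### 3.1 A POLYTOPE OF FRACTIONAL NETWORKS

A *term* is a symbol $[C\mid S]$ with $S\subsetneq C\subseteq V$ and $|C|\le w+1$. A *table* for this term is a positive function $f(x_C)$ that sums to one over $x_{C\setminus S}$, for each $x_S$. Trivial symbols $[S\mid S]$ are omitted wherever they arise.

There are three kinds of *move*. For $S\subsetneq T\subsetneq C$, and for non-empty $E$ disjoint from $C$ with $|C\cup E|\le w+1$, they are

$$\begin{aligned}
\text{split:}&\quad [C\mid S]\ \to\ [T\mid S]+[C\mid T],\\
\text{merge:}&\quad [T\mid S]+[C\mid T]\ \to\ [C\mid S],\\
\text{widen:}&\quad [C\mid S]\ \to\ [C\cup E\mid S\cup E].
\end{aligned}$$

Each move also acts on tables. A split factors a table into a marginal and a conditional, a merge multiplies two tables, and a widening adds ignored arguments. In all three cases, the product of the output tables equals the product of the input tables.

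A *stock* is a non-negative vector $a$ indexed by terms. It changes in two ways.

- A *step* chooses an amount $z_\mu\ge0$ of each move $\mu$, subject to $\sum_\mu z_\mu\,\mathrm{in}(\mu)\le a$. It replaces $a$ by $a+\sum_\mu z_\mu(\mathrm{out}(\mu)-\mathrm{in}(\mu))$. Here $\mathrm{in}(\mu)$ and $\mathrm{out}(\mu)$ are the two sides of the move.
- The *release* of attribute $j$ requires $a([\{j\}\mid\emptyset])\ge1$. It transfers the stock of every term $[C\mid S]$ to $[C\setminus\{j\}\mid S\setminus\{j\}]$.

Let $\delta$ assign non-negative weights to families, with $\sum_A\delta_{v,A}=1$ for every $v$. A *derivation* of $\delta$ starts from the stock $\sum_{v,A}\delta_{v,A}[A\cup\{v\}\mid A]$. For $j=1,\dots,n$ in turn, it performs $5n^2$ steps and then releases $j$. Let $\Pi$ be the set of all $\delta$ that have a derivation.

All these conditions are linear in $\delta$, the stocks and the amounts. Hence $\Pi$ is a polytope, given as the projection of an explicit linear system of size $n^{O(w)}$.

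The sum $\sum a([C\mid S])\,|C\setminus S|$ starts at $n$, is preserved by steps and cannot grow at a release. Every stock in a derivation therefore satisfies

$$\sum_\tau a(\tau)\le n. \tag{2}$$

**Lemma 1.** *If a DAG on $V$ has width at most $w$, the indicator vector of its families belongs to $\Pi$.*

*Proof.* We use one unit of one move per step and leave spare steps idle. Moves that become identities when trivial symbols are omitted are skipped.

Fix a tree decomposition with at most $n$ bags $C_t$, each of size at most $w+1$. Given a root $\rho$, let $S_t$ be the intersection of $C_t$ with its parent bag, with $S_\rho=\emptyset$. For $W\subseteq V$, define the stock

$$J(W,\rho)=\sum_t[C_t\cap W\mid S_t\cap W].$$

*Moving the root.* Let $\rho'$ be adjacent to $\rho$, and put $C=C_\rho\cap W$, $C'=C_{\rho'}\cap W$ and $S=C\cap C'$. A split and a merge give

$$[C\mid\emptyset]+[C'\mid S]\ \to\ [S\mid\emptyset]+[C\mid S]+[C'\mid S]\ \to\ [C\mid S]+[C'\mid\emptyset].$$

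This turns $J(W,\rho)$ into $J(W,\rho')$. Any root can thus be reached in at most $2(n-1)$ moves.

*Inserting the attributes.* Start from $J(\emptyset,\rho)=0$ and take the attributes in a topological order of the DAG. Let $W$ contain those already inserted, and let $v$ be the next, with parents $A\subseteq W$. Move the root to a bag containing $A\cup\{v\}$, and put $C=C_\rho\cap W$.

Widen the initial term $[A\cup\{v\}\mid A]$ to $[C\cup\{v\}\mid C]$, and merge it with $[C\mid\emptyset]$. Every other bag $C_t$ containing $v$ has $v\in S_t$, because the bags containing $v$ form a subtree that includes the root. Widen the terms of those bags by $\{v\}$. The result is $J(W\cup\{v\},\rho)$.

An insertion takes at most $3n$ moves, so we reach $J(V,\rho)$ within $3n^2$ moves.

*Releasing the attributes.* Suppose that the stock is $J(\{j,\dots,n\},\rho)$. Move the root to a bag containing $j$, and split its term $[C\mid\emptyset]$ into $[\{j\}\mid\emptyset]+[C\mid\{j\}]$. This takes at most $2n$ moves. The release of $j$ is now allowed, and it leaves $J(\{j+1,\dots,n\},\rho)$.

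Since $3n^2+2n\le5n^2$, enough steps are available. □

A fractional derivation may produce several tables $f_i$ for the same term, in amounts $\alpha_i>0$ with total $a$. We *pool* them into the single table $f=\sum_i\alpha_if_i/a$. The inequality of arithmetic and geometric means gives

$$f^{\,a}\ \ge\ \prod_i f_i^{\alpha_i}\quad\text{pointwise}. \tag{3}$$

To keep numbers short, pooling ends by rounding each entry up to a multiple of $\xi=1/(7n^4r^{w+1}N)$ and renormalizing. Algorithm 1 executes a derivation in this way.

---

**Algorithm 1: Forecast of a fractional network**

*Input:* positive rational conditional tables $f_e$, with rational weights $\delta_e\ge0$ whose totals by family lie in $\Pi$.

1. Find a derivation by linear programming. Pool the input tables of each family.
2. For $j=1,\dots,n$:
   - At each of the $5n^2$ steps, apply the chosen moves to the current tables. For each term, pool its new tables and its old table, weighting the latter by its unconsumed stock.
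   - Output the table of $[\{j\}\mid\emptyset]$ as $q_j$, and read $x_j$.
   - Substitute $x_j$ in all tables. Discard those whose terms become trivial, renormalize the others, and pool the tables of each resulting term.

---

**Lemma 2.** *Algorithm 1 defines a probability distribution $Q$ such that, for every $x\in[r]^n$,*

$$-\log Q(x)\le-\sum_e\delta_e\log f_e(x)+\frac1N. \tag{4}$$

*Proof.* The table $q_j$ is normalized and is determined by $x_1,\dots,x_{j-1}$. Hence $Q=\prod_jq_j$ is a distribution.

Fix $x$, and follow the quantity

$$F=\prod_{j\text{ released}}q_j(x_j)\ \prod_{\text{tables }f\text{ held}}f(x)^{\text{amount of }f}.$$

Initially $F=\prod_ef_e(x)^{\delta_e}$. At the end $F\le Q(x)$, since table entries are at most one.

First ignore rounding. Moves preserve $F$, and pooling cannot decrease it, by Eq. (3). At the release of $j$, a factor $q_j(x_j)^a$ with $a\ge1$ is replaced by $q_j(x_j)$. Every other discarded factor is at most one. After substitution, each remaining table has conditional sums at most one, so renormalizing cannot decrease its entries. Thus $F$ never decreases.

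Rounding and renormalizing decrease an entry by a factor of at most $1+r^{w+1}\xi$. By Eq. (2), each round of pooling lowers $\log F$ by at most $nr^{w+1}\xi$. There are at most $1+n(5n^2+1)\le7n^3$ such rounds, for a total of at most $1/N$. □

### 3.2 LEARNING THE RULES

Let $\mathcal E_s$ be the set of all rules active at observation $s$. Let $\Pi_s$ be the polytope of non-negative vectors on $\mathcal E_s$ whose totals by family lie in $\Pi$. It is non-empty, since it contains a representation of the graph without edges.

Each rule estimates its own table by adding one to the counts:

$$f_e^s(x_v\mid x_A)=\frac{N_e^s(x_v,x_A)+1}{N_e^s(x_A)+r}.$$

The counts cover the observations before $s$ at which $e$ was active. The loss $\ell_e^s=-\log f_e^s(x_v^s\mid x_A^s)$ lies in $[0,\Lambda]$, where $\Lambda=\log(N+r)$. Algorithm 2 gives the complete method.

---

**Algorithm 2: Learning against all dynamic multinets of width at most $w$**

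*Input:* the bounds $w$ and $p$, the number of observations $N$, and a rate $\beta\in(0,1]$.

1. Put $\gamma=1/(MN)$, and give every rule the weight $\omega_e=\gamma$.
2. For $s=1,\dots,N$:
   - Read $y^s$, and find $\delta^s\in\Pi_s$ such that
   $$\sum_{e\in\mathcal E_s}(b_e-\delta_e^s)\log\frac{\delta_e^s+\gamma}{\omega_e}\ge-\frac1N\quad\text{for all }b\in\Pi_s. \tag{5}$$
   - Forecast $x^s$ by Algorithm 1, using the tables $f_e^s$ and the weights $\delta_e^s$.
   - For each $e\in\mathcal E_s$, set $\omega_e\leftarrow(\delta_e^s+\gamma)\exp(-\beta\ell_e^s/\Lambda)$.

---

Condition (5) describes an approximate entropic projection. Section 3.3 shows how to compute it.

**Theorem 1.** *Let $D$ be any dataset, and let $B$ be any dynamic multinet with $K$ rules and width at most $w$ on $D$. Put $\Gamma=\Lambda\,(K\log(1+MN)+2)$. The forecasts of Algorithm 2 satisfy*

$$-\sum_{s=1}^N\log Q_s(x^s)\le(1+\beta)\Big(L(B,D)+|B|\log(N+1)+\frac{\Gamma}{\beta}\Big)+1. \tag{6}$$

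*Proof.* Let $b$ be the indicator vector of the rules of $B$. By Lemma 1, its restriction to $\mathcal E_s$ lies in $\Pi_s$ for every $s$. Define

$$d(x,y)=x\log(x/y)-x+y\ge0,\qquad \Phi=\sum_e d(b_e+\gamma,\omega_e).$$

The initial value of $\Phi$ is

$$K\big((1+\gamma)\log(1+1/\gamma)-1\big)\le K\log(1+MN).$$

Consider one observation, and omit the index $s$. Only active rules change weight. For such a rule, write $\tilde b_e=b_e+\gamma$, $\tilde\delta_e=\delta_e+\gamma$ and $t_e=\beta\ell_e/\Lambda\in[0,\beta]$. Direct calculation gives

$$\begin{aligned}
d(\tilde b_e,\omega_e)-d(\tilde b_e,\tilde\delta_e)&=(b_e-\delta_e)\log(\tilde\delta_e/\omega_e)+d(\tilde\delta_e,\omega_e),\\
d(\tilde b_e,\tilde\delta_e)-d\big(\tilde b_e,\tilde\delta_e\exp(-t_e)\big)&=\tilde\delta_e\big(1-\exp(-t_e)\big)-\tilde b_et_e.
\end{aligned}$$

By Eq. (5), the first line sums to at least $-1/N$. In the second, use $1-\exp(-t_e)\ge t_e/(1+\beta)$ and $\gamma\sum_et_e\le1/N$. It follows that $\Phi$ decreases by at least

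$$\frac\beta\Lambda\Big(\frac1{1+\beta}\sum_{e\in\mathcal E_s}\delta_e\ell_e-\sum_{e\in\mathcal E_s}b_e\ell_e\Big)-\frac2N.$$

Summing over observations and using $\Phi\ge0$, we obtain

$$\sum_s\sum_{e\in\mathcal E_s}\delta_e^s\ell_e^s\le(1+\beta)\Big(\sum_s\sum_{e\in\mathcal E_s}b_e\ell_e^s+\frac\Gamma\beta\Big). \tag{7}$$

It remains to compare the estimated tables with those of $B$. Fix a rule and a configuration of its parents. Suppose this configuration occurs $h$ times while the rule is active, with counts $h_1,\dots,h_r$ for the child. The add-one estimates assign these values the probability

$$\binom{h+r-1}{r-1}^{-1}\binom{h}{h_1,\dots,h_r}^{-1}\ \ge\ (N+1)^{-(r-1)}\prod_i\theta_i^{h_i},$$

for every probability vector $\theta$. The inequality holds because the binomial coefficient is at most $(N+1)^{r-1}$ and a multinomial probability is at most one.

The double sum on the right of Eq. (7) is therefore at most $L(B,D)+|B|\log(N+1)$. Applying Lemma 2 at each observation gives Eq. (6). □

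### 3.3 COMPLEXITY ANALYSIS

**Theorem 2.** *Algorithm 2 can be implemented deterministically in time polynomial in $N$, $(nr)^w$, $(mr)^p$ and the bit length of a rational $\beta$. The same holds for computing any factor of any forecast $Q_s$.*

*Proof.* By Eq. (1), the number of rules is polynomial, as is the size of the linear system describing $\Pi_s$. To meet Eq. (5), apply the Frank–Wolfe method on $\Pi_s$ to

$$H(\delta)=\sum_{e\in\mathcal E_s}d(\delta_e+\gamma,\omega_e).$$

The left side of Eq. (5) is $\langle\nabla H(\delta),b-\delta\rangle$. The Hessian of $H$ is diagonal, with entries at most $1/\gamma$. The weights of each attribute sum to one, so $\|b-\delta\|_1\le2n$ and $\|b-\delta\|_2^2\le2n$ on $\Pi_s$.

Start at any vertex. Approximate each coordinate of the gradient within $1/(8nN)$, and minimize the resulting approximation of $\langle\nabla H(\delta),b-\delta\rangle$ by linear programming. The error is at most $1/(4N)$. If the minimum is at least $-3/(4N)$, then Eq. (5) holds.

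Otherwise, the minimizer $b$ has $\langle\nabla H(\delta),b-\delta\rangle<-1/(2N)$. Moving a fraction $\alpha=\gamma/(4nN)$ of the way towards $b$ lowers $H$ by at least

$$\frac{\alpha}{2N}-\frac{\alpha^2n}{\gamma}=\frac{\gamma}{16nN^2}.$$

All weights $\omega_e$ lie in $[\gamma/3,2]$, so $0\le H=O(M\log(2MN))$. The procedure thus stops after polynomially many iterations.

Its output is a rational combination of polynomially many vertices, with polynomial bit length. Each $\omega_e$ is determined by its latest update, so its logarithm can be evaluated to the required precision in polynomial time.

Finally, Algorithm 1 solves one linear program and performs polynomially many rational operations on tables with at most $r^{w+1}$ entries. Rounding keeps these entries short. □

### 3.4 EXTENSIONS TO UNKNOWN RATES AND RANDOM DATA

From here on, $w$, $p$ and $r$ are fixed.

**Corollary 1.** *There is a deterministic polynomial-time forecaster with the following property. For every dataset $D$, and every multinet $B$ with $K$ rules and width at most $w$ on $D$, its loss is at most*

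$$L(B,D)+O\big(\lambda\sqrt{K\,L(B,D)}+K\lambda^2\big). \tag{8}$$

*Moreover, its loss exceeds $L(B,D)$ by at most $R=O(\lambda\sqrt{KnN}+K\lambda^2)$.*

*Proof.* Run Algorithm 2 for each $\beta=2^{-i}$ with $0\le i\le\log_2(2nN)$. Take the uniform Bayesian mixture of these forecasters, updating it after each attribute. Its loss exceeds that of each copy by at most the logarithm of the number of copies.

It suffices to consider maximum-likelihood tables for $B$, for which $L=L(B,D)\le nN\log r$. Put $\beta^*=\min\{1,\sqrt{\Gamma/L}\}$, with $\beta^*=1$ if $L=0$. Since $\beta^*\ge(nN)^{-1/2}$, some copy has $\beta^*/2\le\beta\le\beta^*$. For this copy,

$$\beta L+\Gamma/\beta\le3\sqrt{\Gamma L}+2\Gamma.$$

Both claims follow from Eq. (6), because $\Gamma=O(K\lambda^2)$ and $|B|=O(K)$. □

The excess loss per attribute and observation vanishes whenever $K=o(nN/\lambda^2)$. Many rules may therefore be replaced at every transition, at unknown attributes. For a deterministic process $L=0$, and the entire loss is $O(K\lambda^2)$.

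**Corollary 2.** *Let $B$ be a multinet with $K$ rules that almost surely has width at most $w$ on the data.*

*(a) If each $x^s$, given $y^s$ and the earlier transitions, has distribution $P_B^s(\cdot\mid y^s)$, then the forecaster of Corollary 1 satisfies*

$$\sum_s\mathbb E\,\mathrm{KL}\big(P_B^s(\cdot\mid y^s)\,\|\,Q_s\big)\le R.$$

*(b) Suppose that $B$ is stationary and the transitions are independent draws from an arbitrary distribution. For $0<\varepsilon\le n$, a sample of size $N=\tilde O(nK/\varepsilon^2)$ yields, in polynomial time, a conditional distribution $\hat Q$ whose expected loss on a new transition exceeds that of $B$ by at most $\varepsilon$.*

*Proof.* For (a), take expectations in Corollary 1. For (b), let $Q_s(\cdot\mid y)$ be the forecast that would be made if $y^s$ were $y$, and put $\hat Q=\frac1N\sum_sQ_s$. By independence and the convexity of $-\log$, its expected excess loss is at most $R/N$. □

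Part (a) applies to a single trajectory, with no mixing, faithfulness or positivity assumption.

## 4 A LOWER BOUND

Unlimited computation gives a better rate. Take the uniform Bayesian mixture of all sets of at most $K$ rules, with add-one tables. Let a set forecast uniformly whenever its active rules do not define a DAG of width at most $w$. The excess loss is at most $K\log(M+1)+|B|\log(N+1)$, so $\tilde O(K/\varepsilon)$ independent transitions suffice.

For a single fixed tree, the corresponding rate is attainable in polynomial time (Bhattacharyya et al., 2024). We show that state dependence changes this in the statistical query model, even for width one.

In this model, an algorithm asks for the mean $\pi$ of a function $F(y,x)\in[0,1]$. The oracle $\mathrm{VSTAT}(t)$ may return any value within $\max\{1/t,\sqrt{\pi(1-\pi)/t}\}$ of $\pi$. This represents the accuracy available from $t$ observations. The oracle and the correlation method used below are due to Feldman et al. (2017).

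**Theorem 3.** *For every integer $c\ge1$ there is $c'>0$ such that the following holds. Let $k=2^d$, let $1\le g\le k^c$ be an integer, and let*

$$\max\{2,\sqrt{k/g}\}\le\varepsilon\le k/128.$$

*There is a family of distributions of $(y,x)$, with $n=2k(d+1)$ binary attributes and $m=k^{O(c)}$ past variables, such that:*

1. *In each distribution, $x$ given $y$ follows a stationary multinet with $p=2$ and $K=4k(d+g)$ rules, whose active graph is almost surely a union of disjoint directed paths.*
2. *Consider any algorithm that makes at most $k^c$ queries to $\mathrm{VSTAT}(t)$, with $t\le c'gk^2/\varepsilon^2$, and outputs a conditional distribution. For some member of the family and some valid oracle, its excess loss exceeds $\varepsilon$ with probability at least $5/8$.*

Since $gk^2\ge nK/(8(d+1)^2)$, this matches the sample size in Corollary 2(b) up to logarithmic factors. The choice $g=1$ gives $K=O(n)$, and the choice $g=k$ allows constant $\varepsilon$.

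*Proof.* Put $u=64\varepsilon/k$. Then $u\le1/2$ and $u^2kg\ge1$.

*The multinets.* The attributes are $X_a^i$ and $Z_a^i$, for $a\in\{0,1\}^d$ and $0\le i\le d$. Call those with $i=0$ *base attributes*. The past consists of:

- a shift $\sigma\in\{0,1\}^d$;
- two indices $h,h'\in[g]$, each encoded by $g$ bits of which exactly one is set;
- a separate block of $4k^2g$ bits for each base attribute.

For $i\ge1$, the attribute $X_a^i$ copies $X_{a'}^{i-1}$, where $a'$ is $a$ with its $i$-th bit flipped if $\sigma_i=1$, and $a'=a$ otherwise. The same holds for $Z$. This takes $4kd$ rules.

Call $X_a^0$ and $Z_{a\oplus\sigma}^0$ *partners*. The attribute $Z_a^d$ is a copy of the partner of $X_a^0$, and we call it the *port* of $X_a^0$. Symmetrically, $X_a^d$ is the port of $Z_a^0$.

A *slot* is a base attribute together with an index in $[g]$. A secret $\psi$ assigns to each of the $2kg$ slots a sign bit and a position in that attribute's block. The $X$ attributes use their slots with index $h$, and the $Z$ attributes use those with index $h'$. The *switch* of a base attribute is the bit at the selected position plus the sign, modulo two.

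If its switch is off, the attribute is uniform and has no intra-slice parent. If its switch is on, it equals its port with probability $3/4$. This takes $4kg$ rules, each reading two past bits.

*The distributions.* Under $\mathbb P_\psi$, the variables $\sigma,h,h'$ are independent and uniform. Independently for each pair of partners, the switches are $(1,0)$, $(0,1)$ or $(0,0)$, with probabilities $(1-u)/2$, $(1-u)/2$ and $u$. All other block bits are independent and uniform. Two partners are never both switched on, so the active graph consists of disjoint paths.

Let $o$ denote the two values taken by a pair of partners. Its distribution is the same under $(1,0)$ and $(0,1)$: the values are individually uniform and agree with probability $3/4$. Under $(0,0)$ they are independent and uniform. Thus $\Pr(o)\ge1/8$, and

$$u_o:=\Pr(\text{both off}\mid o)\le2u.$$

Let $\mathbb P_0$ be the average of $\mathbb P_\psi$ over a uniform secret. Averaging over the signs makes the blocks uniform and independent of $(\sigma,h,h',x)$. Therefore

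$$R_\psi:=\frac{d\mathbb P_\psi}{d\mathbb P_0}=\prod_{\text{pairs}}4\Pr(\text{switches read according to }\psi\mid o).$$

*Correlations.* Put $\chi(\psi,\psi')=\mathbb E_0[R_\psi R_{\psi'}]-1$. Call a slot *shared* if the two secrets give it the same position, and let $\kappa$ be the number of shared slots.

Given $\sigma,h,h'$, the expectation of $R_\psi R_{\psi'}$ factors over pairs of partners. There are three cases.

- If the pair uses no shared slot, the switches under the two secrets are independent, and the factor is $1$.
- If it uses one, average over the other attribute's switches. Since $2\Pr(\text{switch}\mid o)=1\pm u_o$, the factor is at most $1+4u^2\le2$.
- If it uses two, the factor is at most $4$, because each density is at most $4$ and has mean one.

In particular, $\chi\le2^\kappa$. Some shared slot is in use with probability at most $\kappa/g$. Some pair uses two with probability at most $\kappa^2/(kg^2)$. Hence

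$$\chi\le\frac\kappa g\big((1+4u^2)^\kappa-1\big)+\frac{\kappa^22^\kappa}{kg^2}\le\frac{5\kappa^22^\kappa u^2}{g}. \tag{9}$$

Set $q=3c+5$. For fixed $\psi$ and uniform $\psi'$, a union bound gives $\Pr(\kappa=i)\le(2k)^{-i}$. Thus $\mathbb E[2^\kappa\mathbf 1_{\kappa>q}]\le k^{-q}$.

Let $\mathcal A$ contain at least a fraction $\alpha=k^{-q}g/u^2$ of the secrets. Using Eq. (9) for $\kappa\le q$ and the last bound for $\kappa>q$, we get

$$\mathbb E_{\psi,\psi'\in\mathcal A}\,\chi(\psi,\psi')\le\frac{5q^22^qu^2}{g}+\frac{k^{-q}}\alpha\le\frac{6q^22^qu^2}{g}=:\eta. \tag{10}$$

Choose $c'$ so that the assumed bound on $t$ implies $t\le1/(2\eta)$.

*Answering the queries.* Let a query $F$ have means $\pi_\psi$ under $\mathbb P_\psi$ and $\pi_0$ under $\mathbb P_0$. For any $\mathcal A$ as above, Cauchy–Schwarz and Eq. (10) give

$$\big|\mathbb E_{\psi\in\mathcal A}\pi_\psi-\pi_0\big|=\big|\mathbb E_0\big[(\mathbb E_{\psi\in\mathcal A}R_\psi-1)(F-\pi_0)\big]\big|\le\sqrt{\eta\,\pi_0(1-\pi_0)}.$$

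Apply this separately to the secrets with a larger positive deviation and to those with a larger negative deviation. For all but a fraction $2\alpha$ of the secrets, $z=|\pi_\psi-\pi_0|$ then satisfies

$$z^2\le\eta\,\pi_0(1-\pi_0)\le\eta\,\pi_\psi(1-\pi_\psi)+\eta z.$$

Consequently $z\le\max\{2\eta,\sqrt{2\eta\,\pi_\psi(1-\pi_\psi)}\}$, so $\pi_0$ is a valid answer. Let the oracle return $\pi_0$ whenever it is valid.

Fix the algorithm's random choices, and run it with the answers $\pi_0$. It outputs some $Q(x\mid y)$. Since $g/u^2\le kg^2$, this is its actual output for all secrets except a fraction

$$2\alpha k^c\le2k^{3c+1-q}\le1/8.$$

*The error.* We have

$$\mathbb E_\psi\,\mathbb E_{\mathbb P_\psi}\frac{Q(x\mid y)}{\mathbb P_0(x\mid y)}=\mathbb E_0\frac{Q(x\mid y)}{\mathbb P_0(x\mid y)}\le1.$$

By Markov's and Jensen's inequalities, for at least $3/4$ of the secrets, the expected loss of $Q$ is at least that of $\mathbb P_0(x\mid y)$ minus $\log4$.

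The excess loss of $\mathbb P_0(x\mid y)$ is a sum of expected KL divergences over the $k$ pairs. A pair has both switches off with probability $u$. Its distribution is then at total variation distance $(1-u)/4\ge1/8$ from the forecast. Pinsker's inequality gives a total excess loss of at least $ku/32=2\varepsilon$.

For at least $5/8$ of the secrets, the output therefore has excess loss at least $2\varepsilon-\log4>\varepsilon$. Averaging over the algorithm's random choices completes the proof. □

## 5 CONCLUSION

Efficient learning of a transition distribution does not require a fixed tree. It suffices that the graph active at each observation be acyclic, have bounded moral treewidth, and be assembled from a limited number of local rules. For state-dependent graphs, the resulting sample size matches a statistical query lower bound up to logarithmic factors, in the range covered by Theorem 3.

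The results have limits. The method does not recover the graph, and its polynomial running time has a large exponent. The lower bound concerns statistical query algorithms rather than all efficient algorithms, and it uses a polynomially long past whose distribution depends on the unknown multinet. For graphs that change with time but not with the state, we do not attain the excess loss $\tilde O(n+\Delta)$ available with unlimited computation, and Theorem 3 does not exclude it.

## References

M. Abo Khamis, H. Q. Ngo, and D. Suciu. What do Shannon-type inequalities, submodular width, and disjunctive Datalog have to do with one another? In *Proc. PODS*, 2017.

M. Abo Khamis, H. Q. Ngo, and D. Suciu. PANDAExpress: a simpler and faster PANDA algorithm. Preprint, 2025.

A. Bhattacharyya, S. Gayen, P. George John, S. Sen, and N. V. Vinodchandran. Distribution learning meets graph structure sampling. arXiv:2405.07914, 2024.

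J. A. Bilmes. Dynamic Bayesian multinets. In *Proc. UAI*, 2000.

C. Boutilier, N. Friedman, M. Goldszmidt, and D. Koller. Context-specific independence in Bayesian networks. In *Proc. UAI*, 1996.

A. Chechetka and C. Guestrin. Efficient principled learning of thin junction trees. In *Proc. NIPS*, 2007.

D. Choo, J. Q. Yang, A. Bhattacharyya, and C. L. Canonne. Learning bounded-degree polytrees with known skeleton. In *Proc. ALT*, 2024.

C. Chow and C. Liu. Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory*, 14(3):462–467, 1968.

S. Dasgupta. Learning polytrees. In *Proc. UAI*, 1999.

J. Edmonds. Optimum branchings. *Journal of Research of the National Bureau of Standards B*, 71(4):233–240, 1967.

V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM*, 64(2), 2017.

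Y. Freund, R. E. Schapire, Y. Singer, and M. K. Warmuth. Using and combining predictors that specialize. In *Proc. STOC*, 1997.

N. Friedman, K. Murphy, and S. Russell. Learning the structure of dynamic probabilistic networks. In *Proc. UAI*, 1998.

D. Geiger and D. Heckerman. Knowledge representation and inference in similarity networks and Bayesian multinets. *Artificial Intelligence*, 82:45–74, 1996.

E. Hazan, S. Kale, and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. In *Proc. COLT*, 2012.

S. Im, B. Moseley, H. Q. Ngo, and K. Pruhs. Efficient algorithms for cardinality estimation and conjunctive query evaluation with simple degree constraints. arXiv:2504.02770, 2025.

S. Kirshner, P. Smyth, and A. Robertson. Conditional Chow-Liu tree structures for modeling discrete-valued vector time series. In *Proc. UAI*, 2004.

W. M. Koolen, M. K. Warmuth, and J. Kivinen. Hedging structured concepts. In *Proc. COLT*, 2010.

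J. H. Korhonen and P. Parviainen. Exact learning of bounded tree-width Bayesian networks. In *Proc. AISTATS*, 2013.

J. L. Monteiro, S. Vinga, and A. M. Carvalho. Polynomial-time algorithm for learning optimal tree-augmented dynamic Bayesian networks. In *Proc. UAI*, 2015.

M. Narasimhan and J. Bilmes. PAC-learning bounded tree-width graphical models. In *Proc. UAI*, 2004.

J. W. Robinson and A. J. Hartemink. Learning non-stationary dynamic Bayesian networks. *Journal of Machine Learning Research*, 11:3647–3680, 2010.

M. Sousa and A. M. Carvalho. Polynomial-time algorithm for learning optimal BFS-consistent dynamic Bayesian networks. *Entropy*, 20(4):274, 2018.

B. D. Ziebart, A. K. Dey, and J. A. Bagnell. Learning selectively conditioned forest structures with applications to DBNs and classification. In *Proc. UAI*, 2007.
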